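# Worst-Case Approximation Rates of Sigma-Pi-Sigma Neural Networks with Continuous Activation Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast sigma-pi-sigma neural networks (**SPSNN**) approximate Lipschitz functions uniformly on $[0,1]^N$ when the activation function is only assumed to be continuous and nonconstant. The networks have at most $K$ distinct neurons per input and at most $J$ factors per product; the weights and the number of products are unrestricted. If $J$ is also unrestricted, every such activation function gives error $O(1/K)$, and we construct one for which the error has exact order $1/K$ for every nonconstant Lipschitz target. A prescribed sequence $J=J_K$ preserves the rate $O(1/K)$ for all compactly supported activation functions if and only if $\liminf J_K/\log K>0$. For bounded activation functions, $J=O(\log^2K)$ is enough. For general continuous activation functions, no prescribed sequence $J_K$ guarantees any rate at all.

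## 1 Introduction

Density theorems for neural networks ask very little of a continuous activation function $g$. For feedforward networks with one hidden layer (**FNN**), it suffices that $g$ is not a polynomial [6]. For sigma-pi networks, it suffices that $g$ is not constant [5]. Long, Wu and Nan [9] showed that these two conditions characterize density for the sum-of-product networks (**SOPNN**) of [8] and the **SPSNN** of [7], respectively. We ask how much of their theorem on **SPSNN** can be made quantitative without strengthening its hypothesis.

Related quantitative work concerns feedforward networks: see [11,12] for rates that depend on the smoothness of $g$, [14] for mean-square rates under weak assumptions on $g$, [10] for exceptionally good activation functions, and [1] for continuous targets that are approximated arbitrarily slowly. Our lower bounds differ from those of [1] in that the difficulty lies in the activation function. The target may be as simple as $f(x)=x_1$.

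An **SPSNN** computes
$$\sum_{m=1}^{M}\prod_{j=1}^{J_m}\sum_{n=1}^{N}\sum_{k=1}^{K_n}c_{mjnk}\,g(a_{jnk}x_n+\theta_{jnk}).$$
We call the functions $g(ax_n+\theta)$ *neurons*. The network has *width* at most $K$ if, for each $n$, at most $K$ distinct pairs $(a_{jnk},\theta_{jnk})$ occur. Its *order* is $\max_m J_m$. Let $E_{K,J}(f,g)$ be the infimum of the uniform error on $[0,1]^N$ over networks of width at most $K$ and order at most $J\le\infty$. Neither $M$ nor the weights are restricted.

For Lipschitz $f$ and nonconstant $g\in C(\mathbb R)$, we obtain the following answers.

| Class of activation functions | Order needed to guarantee error $O(1/K)$ |
|---|---|
| compactly supported | $c\log K$ suffices for every $c>0$; $o(\log K)$ does not |
| bounded | $O(\log^2K)$ suffices; $o(\log K)$ does not |
| all | unrestricted order suffices; no prescribed function of $K$ gives any rate |

In each class, the rate $1/K$ is the best that can be guaranteed, even with unrestricted order. Constants may depend on $f$, $g$ and $N$.

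The lower bounds rest on an activation function whose neurons can be steered. By moving the input within a very short interval, one can make all the neurons take prescribed values at once.

Section 2 proves the upper bounds. Section 3 constructs the activation functions, Section 4 derives the lower bounds, and Section 5 concludes.

## 2 Upper Bounds for SPSNN

Throughout, $\|\cdot\|$ is the supremum norm on $[0,1]^N$ or $[0,1]$, and Lipschitz constants refer to the maximum norm on $\mathbb R^N$. If $g\not\equiv0$, every polynomial of degree at most $J$ in $K-1$ neurons per input is an **SPSNN** of width at most $K$ and order at most $J$. The remaining neuron supplies the constants.

**Lemma 1.** ([9], Theorem 2) *If $g\in C(\mathbb R)$ is not constant, the outputs of **SPSNN** are dense in $C(\mathbb K)$ for every compact $\mathbb K\subset\mathbb R^N$.*

**Lemma 2.** *Let $g\not\equiv0$. Let $\psi_k$ be finitely many polynomials of degree at most $J$ in a common set of $K-1$ univariate neurons, and let $t_k\in[0,1]$. Suppose that for all $t\in[0,1]$ we have $\psi_k(t)\ge0$ and*
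$$1-\gamma\le\sum_{k:\,|t_k-t|\le h}\psi_k(t)\le\sum_k\psi_k(t)\le1 .$$
*Then $E_{K,NJ}(f,g)\le Lh+2N\gamma\|f\|$ for every $f$ with Lipschitz constant $L$.*

*Proof.* Use the network $\sum f(t_{k_1},\dots,t_{k_N})\prod_n\psi_{k_n}(x_n)$. The products are nonnegative weights with sum at most $1$. Those with $|t_{k_n}-x_n|\le h$ for all $n$ have sum at least $1-N\gamma$. □

**Theorem 1.** *Let $g\in C(\mathbb R)$ be nonconstant and let $f$ be Lipschitz on $[0,1]^N$. Then $E_{K,J}(f,g)=O(1/K)$ as $K\to\infty$ in each of the following cases:*

*(i) $J=\infty$;*

*(ii) $g$ is bounded and $J\ge C\log^2K$, for a suitable $C=C(g,N)$;*

*(iii) $g$ has compact support and $J\ge c\log K$, for any fixed $c>0$.*

*Proof. Cases (i) and (ii).* We express a binary search with unreliable comparisons as a polynomial. The comparisons are made reliable by repetition, a standard device (see [4]).

By Lemma 1, there is a polynomial $\tau$ of some degree $J_0$ in some number $\nu$ of neurons such that $|\tau(t)-t|\le1/8$ on $[0,2]$. Let $\ell$ be the largest integer with $\nu2^{\ell+1}<K$. Let $B\ge2$ bound $|\tau|$ on $[-2^{\ell+1},2^{\ell+1}]$.

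Let $\phi_0,\phi_1,\phi_2$ be the Bernstein polynomials of degree $d$ on $[-B,B]$ of the indicators of $(-\infty,\frac34)$, $[\frac34,\frac54]$ and $(\frac54,\infty)$. They are nonnegative on $[-B,B]$ and sum to $1$. If $s\in[0,2]\setminus[q/2,q/2+1]$, then $\tau(s)$ is at distance at least $1/8$ from the interval defining $\phi_q$. For a suitable $d=O(B^2\ell)$, Hoeffding's inequality then gives
$$\phi_q(\tau(s))\le2\exp\big(-d/(128B^2)\big)\le4^{-\ell}.\tag{1}$$

For $t\in[0,1]$, define a Markov chain by $k_0=0$ and
$$k_{i+1}=2k_i+q\quad\text{with probability }\phi_q\big(\tau(2^it-k_i)\big),\qquad q=0,1,2 .$$
Then $0\le k_i\le2^{i+1}-2$. Hence $\psi_k(t)=\Pr(k_\ell=k)$ is a polynomial of degree at most $\ell dJ_0$, and all the $\psi_k$ together use at most $\nu2^{\ell+1}$ neurons.

By (1), each step preserves the property $2^it-k_i\in[0,2]$ with probability at least $1-3\cdot4^{-\ell}$. So Lemma 2 applies with $t_k=\min(1,2^{-\ell}k)$, $h=2^{1-\ell}$ and $\gamma=3\ell4^{-\ell}$, and the error is $O(1/K)$. If $g$ is bounded, $B$ can be taken independent of $K$, and the order is $O(\ell^2)$.

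*Case (iii).* Let $g$ vanish outside $[-T,T]$, and put $\epsilon=e^{-2N/c}$. The Riemann sums $\nu^{-1}\sum_{k\in\mathbb Z}g(s-k/\nu)^2$ tend to $\int g^2>0$ uniformly in $s$. Hence there are $\nu\in\mathbb N$ and $\kappa>0$ with
$$1-\epsilon\le\kappa\sum_{k\in\mathbb Z}g(s-k/\nu)^2\le1,\qquad s\in\mathbb R .$$
Put $b_k(t)=g\big(Kt/(2\nu)-k/\nu\big)$, and keep those $k$ for which $b_k(t_k)\ne0$ at some $t_k\in[0,1]$. There are at most $K/2+2T\nu+1$ of them, which is less than $K$ for large $K$. Set
$$W=\kappa\sum_kb_k^2,\qquad \psi_k=\kappa b_k^2\sum_{i=0}^{r-1}(1-W)^i,\qquad r=\Big\lfloor\frac{c\log K}{2N}\Big\rfloor .$$
The $\psi_k$ have degree at most $2r$ and sum to $1-(1-W)^r$. Lemma 2 applies with $h=4T\nu/K$ and $\gamma=\epsilon^r\le1/(\epsilon K)$. □

*Remark 1.* If $g$ is strictly monotone on some interval, one neuron separates the points of $[0,1]$, and so $E_{2,\infty}(f,g)=0$. An example showing that Theorem 1(i) is sharp must therefore be irregular.

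## 3 Construction of the Activation Functions

From now on, $p_k(x)=a_kx+\theta_k$ denotes a nonconstant affine function of one variable. The next lemma provides one scale of the construction. Its proof uses the standard combination of a random choice, a net and a union bound.

**Lemma 3.** *For all positive integers $n$ and $T$, there is a Lipschitz function $u:\mathbb R\to[-1,1]$, vanishing at the integers and outside $[-T,T]$, with the following property. Let $I\subset[0,1]$ be a closed interval of length $1/n$. Suppose that at most $n$ pairs $(p_k,w_k)$ satisfy*
$$\tfrac1n\le|a_k|\le n,\qquad p_k(I)\subset[-T,T],\qquad|w_k|\le1,\qquad|w_k-w_l|\le n\|p_k-p_l\| .$$
*Then some $x\in I$ satisfies $|u(p_k(x))-w_k|\le1/n$ for all $k$.*

*Proof.* Let $H$ be a large integer. Constants in this proof depend only on $n$ and $T$. Call the points of $H^{-1}\mathbb Z$ nodes. Give $u$ independent values, uniform in $[-1,1]$, at the noninteger nodes in $(-T,T)$. Set $u=0$ at the other nodes and interpolate linearly. Then $u$ has Lipschitz constant at most $2H$.

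First fix the data $I,p_k,w_k$. Let $\mathcal N(x)$ be the set of nodes within $1/H$ of some $p_k(x)$; it has at most $3n$ elements. Put $\beta=1/(8n^2)$. Remove from the middle third of $I$ all $x$ such that

- $\mathcal N(x)$ contains an integer, or
- $|p_k(x)-p_l(x)|\le2/H$ for some pair with $\|p_k-p_l\|>\beta$.

In the second case, the slope of $p_k-p_l$ has modulus at least $\beta/2$ once $H\ge4/\beta$. So the removed set has measure $O(1/H)$. For each $x$, the set of $x'$ with $\mathcal N(x')\cap\mathcal N(x)\ne\emptyset$ also has measure $O(1/H)$. We can therefore choose, one after another, at least $cH$ remaining points whose sets $\mathcal N(x)$ are pairwise disjoint.

For a chosen point $x$, assign to each node of $\mathcal N(x)$ an index $k$ such that $p_k(x)$ is within $1/H$ of that node. With probability at least $(16n)^{-3n}$, the value of $u$ at each of these nodes is within $1/(8n)$ of the assigned $w_k$. If a node within $1/H$ of $p_l(x)$ is assigned $k$, then $\|p_k-p_l\|\le\beta$, so $|w_k-w_l|\le1/(8n)$. On this event, therefore,
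$$|u(p_l(x))-w_l|\le1/(4n)\quad\text{for all }l.\tag{2}$$
The events for different chosen points are independent, so all of them fail with probability at most $e^{-c'H}$.

The admissible data form bounded subsets of Euclidean spaces of dimension at most $3n+1$. They have an $H^{-2}$-net consisting of $H^{O(1)}$ admissible data. For large $H$, some $u$ satisfies (2), for every member of the net, at a point in the middle third of the corresponding interval. For arbitrary data, use the point belonging to a nearest member of the net. For large $H$ it lies in $I$, and its error is at most $1/(4n)+4/H+H^{-2}\le1/n$. □

**The construction.** Let $\varepsilon_K>0$ tend to $0$, and put
$$\delta_K=\max\{\sqrt{\varepsilon_K},K^{-1/2}\},\qquad e_j=(8/9)^j .$$
We choose numbers $A_j$ with $A_0=1$, $A_1=2$, $A_2=4$ and $A_{j+1}\ge2A_j$. They define an even weight $A$ that equals $1$ on $[-1,1]$, satisfies $A(2^j)=A_j$, and is linear in between. We set
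$$g_0=0,\qquad g_j=g_{j-1}+e_jAu_j .$$
Start with $\sigma_0=K_0=1$. At stage $j\ge1$, the functions $u_1,\dots,u_{j-1}$ and the numbers $A_0,\dots,A_{j+1}$ are known. Make the following choices in order.

**(S1)** Choose $0<\sigma_j\le\sigma_{j-1}/2$ so that $e_j/\sigma_j$ is a Lipschitz constant for $g_0,\dots,g_{j-1}$ on $\mathbb R$ and for $A$ on $[-2^{j+1},2^{j+1}]$.

**(S2)** Choose an integer $K_j>K_{j-1}$ so that $\delta_K\le2^{-j-10}\sigma_j$ for all $K>K_j$.

**(S3)** Put
$$\eta_j=\frac{e_j}{16A_j},\qquad\Theta_j=K_j^3\Big(\frac4{\eta_j}\Big)^{K_j},\qquad D_j=\frac{3A_j}{\sigma_j},\qquad R_j=7\Theta_jD_j,$$
and choose $A_{j+2}\ge2A_{j+1}$ so that $e_{j+3}A_{j+2}\ge17A_j\Theta_j$.

**(S4)** Take $u_j$ from Lemma 3, with $T=2^j$ and an integer $n=n_j\ge2^{j+3}R_j^2/e_j$.

The sequences $\Theta_j$ and $R_j$ increase, and $R_j\ge\max\{9K_j^3,5/\sigma_j\}$. Each $g_j$ is Lipschitz, vanishes at the integers and outside $[-2^j,2^j]$, and satisfies $|g_j|\le8A$. The $g_j$ converge locally uniformly. Our two activation functions are
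$$g_\infty=\lim_{j\to\infty}g_j,\qquad g^*=g_\infty\mathbf 1_{[0,1]} .$$
Both are continuous.

**Smoothed neurons.** Fix $m\ge2$. Define $g^{[s]}$ for $s>0$ by
$$g^{[s]}=g_{m-1}\quad(s\ge\sigma_m),\qquad g^{[\sigma_i]}=g_{i-1}\quad(i\ge m),$$
and by linear interpolation in $s$ in between. Put
$$\Gamma_k=g^{[|a_k|]}\circ p_k,\qquad\Gamma_k^*=\big(g^{[|a_k|]}\mathbf 1_{[0,1]}\big)\circ p_k .$$
The *level* of $k$ is the least $i\ge m$ with $|a_k|\ge\sigma_i$. At level $i$, the function $g^{[|a_k|]}$ is a convex combination of $g_{i-2}$ and $g_{i-1}$.

Let $j\ge m$. For $s\ge\sigma_j$, the function $g^{[s]}(t)$ has Lipschitz constant $1/\sigma_j$ in $t$ and $A_j/\sigma_j$ in $s$. The same holds for its truncation to $[0,1]$, because it vanishes at $t=0$ and $t=1$. Since $|a_k-a_l|\le2\|p_k-p_l\|$, we obtain
$$\|\Gamma_k-\Gamma_l\|,\ \|\Gamma_k^*-\Gamma_l^*\|\le D_j\|p_k-p_l\|\qquad\text{if }|a_k|,|a_l|\ge\sigma_j.\tag{3}$$

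The next lemma is the steering property.

**Lemma 4.** *Let $m\ge2$, let $I\subset[0,1]$ be a closed interval of length $1/R_m$, and let $y\in I$. Suppose that finitely many pairs $(p_k,v_k)$, with $v_k\in\mathbb R$, satisfy the following conditions.*

*(a) $\max_I|p_k|\le2\min_I|p_k|$ for every $k$.*

*(b) For every $j\ge m$, at most $R_j$ indices have $|a_k|\ge\sigma_j$, and any two of them satisfy $|v_k-v_l|\le R_j\|p_k-p_l\|$.*

*(c) Every index $k$, of level $i$ say, satisfies at least one of:*

- *(c1) $v_k=\Gamma_k(x')$ for some $x'\in[0,1]$ with $|p_k(x')-p_k(x)|\le\sigma_{i-1}$ for all $x\in I$;*
- *(c2) $i=m$ and $|v_k-\Gamma_k(y)|\le e_m$;*
- *(c3) $i=m$, $|p_k(y)|>2^{m+3}$ and $|v_k|\le17A_m\Theta_m$.*

*Then there is $x\in I$ with $g_\infty(p_k(x))=v_k$ for all $k$.*

If $i>m$, then $|a_k|<\sigma_{i-1}$, so (c1) says only that $v_k\in\Gamma_k([0,1])$.

*Proof.* Put
$$\rho_{k,j}(x)=\frac{v_k-g_j(p_k(x))}{A(p_k(x))},$$
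and for $j\ge m$ let
$$S_j=\{k:\ |a_k|\ge\sigma_j,\ p_k(I)\subset[-2^j,2^j]\}.$$
The sets $S_j$ increase and eventually contain every index.

*Step 1.* Let $j\ge m$ be the first stage with $k\in S_j$. We claim that
$$|\rho_{k,j-1}(x)|\le4e_{j-1},\tag{4}$$
for $x=y$ if $j=m$, and for all $x\in I$ if $j>m$. Write $t=p_k(x)$, and in case (c1) write $t'=p_k(x')$. The level $i$ of $k$ is at most $j$.

Suppose that $j=i$. Case (c2) is immediate, and case (c3) cannot occur. In case (c1),
$$v_k=g_{j-2}(t')+\lambda e_{j-1}A(t')u_{j-1}(t')\quad\text{for some }\lambda\in[0,1].$$
By (S1) at stage $j-1$, we have $|g_{j-2}(t')-g_{j-2}(t)|\le e_{j-1}$, and either $u_{j-1}(t')=0$ or $A(t')\le A(t)+1\le2A(t)$. Hence
$$|v_k-g_{j-1}(t)|\le e_{j-1}\big(1+2A(t)+A(t)\big),$$
which gives (4).

Suppose that $j>i$. Then $\max_I|p_k|>2^{j-1}$, so $|p_k|>2^{j-2}$ on $I$ by (a). Thus $g_{j-2}(t)=0$, $|g_{j-1}(t)|\le e_{j-1}A(t)$ and $A(t)\ge A_{j-2}$. It suffices to show $|v_k|\le e_{j-1}A_{j-2}$. The right side increases with $j$ and is at least $e_1$.

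- In case (c1), $|t'|>2^{j-1}-1\ge2^{i-1}$, so $v_k=0$.
- In case (c2), $\Gamma_k(y)=0$, so $|v_k|\le e_m$.
- In case (c3), $j\ge m+4$, and (S3) gives the bound.

*Step 2.* Starting from $x_{m-1}=y$, we construct points $x_j\in I$, $j\ge m$, with
$$|x_j-x_{j-1}|\le1/n_j,\qquad|\rho_{k,j}(x_j)|\le4e_j\quad(k\in S_j).\tag{5}$$
Given $x_{j-1}$, put $r_k=\rho_{k,j-1}(x_{j-1})$ for $k\in S_j$. By (4) and the induction hypothesis, $|r_k|\le4e_{j-1}=\frac92e_j$. Let $w_k$ be the point of $[-1,1]$ nearest to $r_k/e_j$. Then $|r_k-e_jw_k|\le\frac72e_j$.

If $t,t'\in[-2^j,2^j]$ and $|v-g_{j-1}(t)|\le4A(t)$, then (S1) and $A\ge1$ give
$$\left|\frac{v'-g_{j-1}(t')}{A(t')}-\frac{v-g_{j-1}(t)}{A(t)}\right|\le|v-v'|+\frac5{\sigma_j}|t-t'|\le|v-v'|+R_j|t-t'|.\tag{6}$$
Together with (b), this yields $|w_k-w_l|\le(2R_j/e_j)\|p_k-p_l\|\le n_j\|p_k-p_l\|$. Also $|S_j|\le n_j$, and for $k\in S_j$,
$$1/n_j\le\sigma_j\le|a_k|\le2^{j+1}R_j\le n_j .$$
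Apply Lemma 3 on a subinterval of $I$ of length $1/n_j$ containing $x_{j-1}$. It gives a point $x_j$ with $|u_j(p_k(x_j))-w_k|\le1/n_j$ for $k\in S_j$. Since $\rho_{k,j}=\rho_{k,j-1}-e_j\,u_j\circ p_k$, a second use of (6) gives
$$|\rho_{k,j}(x_j)|\le\frac72e_j+\frac{e_j}{n_j}+\frac{2^{j+1}R_j^2}{n_j}\le4e_j .$$
This proves (5).

Since $\sum1/n_j<\infty$, the points $x_j$ converge to some $x\in I$. By (5) and locally uniform convergence, $g_\infty(p_k(x))=v_k$ for all $k$. □

*Remark 2.* Apply Lemma 4 with $m=2$, $p_1(x)=x$, $I=[\frac12,\frac12+1/R_2]$ and $v_1=\Gamma_1(y)\pm e_2$. It shows that $g_\infty$ takes two different values in $(0,1)$. Thus $g_\infty$ and $g^*$ are nonconstant. Having compact support, $g^*$ is not a polynomial.

## 4 Lower Bounds for SPSNN

We use the inequalities of Chebyshev and Markov in the following form.

**Lemma 5.** ([2]) *Let $Q$ be a real univariate polynomial of degree at most $J$.*

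*(i) If $0<\eta\le1$ and $|Q|\le B$ on $[0,\eta]$, then $|Q(1)|\le(4/\eta)^JB$.*

*(ii) If $\Theta\ge1$ and $|Q|\le B$ on $[-\Theta,\Theta]$, then $|Q(1)-Q(0)|\le J^2B/\Theta$.*

A nonconstant Lipschitz function on $[0,1]^N$ is nonconstant on some unit segment parallel to an axis. Let $\varphi:[0,1]\to\mathbb R$ be this restriction, let $L$ be its Lipschitz constant, and let $\Omega=\max\varphi-\min\varphi>0$. On the segment, a network of width at most $K$ and order at most $J$ has the form
$$F(x)=P\big(g(p_1(x)),\dots,g(p_K(x))\big),\qquad\deg P\le J.\tag{7}$$
Here constant neurons are absorbed into $P$, and unused neurons are added if necessary. It suffices to bound $E=\|\varphi-F\|$ from below. We call the $2K$ points $p_k^{-1}(0)$ and $p_k^{-1}(1)$, counted with multiplicity, the *cut points*.

**Lemma 6.** *Let $K\le K_m$ and $z\in[0,1]$. There is a closed interval $I_z\subset[0,1]\cap[z-K^{-2},z+K^{-2}]$ of length $1/R_m$ that contains no cut point and satisfies condition (a) of Lemma 4.*

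*Proof.* Take a subinterval of $[0,1]$ of length $K^{-2}$ containing $z$, and split it at the cut points. The middle third of the longest piece has length at least $1/(9K^3)\ge1/R_m$. Its distance from the zero of each $p_k$ is at least its length, which gives (a). Choose $I_z$ inside it. □

The next theorem limits what can be gained from both width and order.

**Theorem 2.** *For every positive sequence $\varepsilon_K\to0$, there is a nonconstant $g^*\in C(\mathbb R)$, supported in $[0,1]$, with the following property. For every nonconstant Lipschitz function $f$ on $[0,1]^N$, there is $c>0$ such that, for all sufficiently large $K$,*
$$E_{K,J}(f,g^*)\ge\max\{c/K,\ \varepsilon_K^{\,J}\}\quad\text{for every }J\ge1 .$$
*In particular, $E_{K,\infty}(f,g^*)$ has exact order $1/K$.*

*Proof.* Take $g^*$ from Section 3, and let $F$ be as in (7).

*The width bound.* Since $\varphi$ is absolutely continuous and nonconstant, there is $\beta>0$ such that $\{|\varphi'|>\beta\}$ has measure greater than $\beta$. By Fatou's lemma, the set
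$$X_h=\{z\in[0,1-h]:\ |\varphi(z+h)-\varphi(z)|>\beta h\}$$
has measure greater than $\beta$ for all small $h>0$. Fix $m\ge2$ with $R_m\ge4L/\beta$; this $m$ does not depend on $K$. Put
$$\lambda=12K/\beta,\qquad h=\sigma_m/(2\lambda).$$
Apply the Hardy–Littlewood maximal inequality ([13], Theorem 7.4) to the counting measure of the cut points. Outside a set of measure at most $12K/\lambda=\beta$, every $z$ satisfies
$$\#\{\text{cut points within distance }r\text{ of }z\}\le\lambda r\quad\text{for all }r>0.\tag{8}$$
For large $K$, we may choose such a $z$ in $X_h$.

By (8), no cut point lies within $2h$ of $z$. Neurons with $p_k(z)\notin[0,1]$ therefore vanish on $[z,z+h]$, and we set them aside. For the others, the maps $\tilde p_k(t)=p_k(z+ht)$ send $[0,1]$ into $(0,1)$ and satisfy (a) on $[0,1]$.

The zero of each remaining $p_k$ lies within $1/|a_k|$ of $z$. By (8), the number of remaining indices with $|a_k|h\ge\sigma_j$ is at most
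$$\lambda h/\sigma_j=\sigma_m/(2\sigma_j).$$
This bound is less than $1$ for $j=m$, and at most $R_j$ for all $j\ge m$. In particular, all the $\tilde p_k$ have level greater than $m$.

Form the smoothed neurons $\Gamma_k$ from the maps $\tilde p_k$, and let $v_k=\Gamma_k(0)$. Then (c1) holds, and (b) follows from (3). Apply Lemma 4 with this same vector $v$ on $[0,1/R_m]$ and on $[1-1/R_m,1]$. We obtain two inputs, within $h/R_m$ of $z$ and $z+h$ respectively, at which every neuron takes the same value. So does $F$, and hence
$$2E\ge\beta h-\frac{2Lh}{R_m}\ge\frac{\beta h}2,\qquad\text{that is,}\qquad E\ge\frac{\beta^2\sigma_m}{96K}.\tag{9}$$

*The order bound.* Now choose $m\ge2$ by $K_{m-1}<K\le K_m$, and use the original maps $p_k$. Let $C_k$ be the point of the interval $\Gamma_k^*([0,1])$ nearest to $0$. Then $|C_k-C_l|\le\|\Gamma_k^*-\Gamma_l^*\|$. For $z\in[0,1]$, pick $y\in I_z$ and put
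$$v_k(s)=(1-s)\Gamma_k^*(y)+sC_k .$$
We claim that for each $s\in[0,e_m/8]$, some $x\in I_z$ satisfies $g^*(p_k(x))=v_k(s)$ for all $k$.

If $p_k(I_z)$ misses $[0,1]$, then $\Gamma_k^*(y)=C_k=0$, and the equation holds throughout $I_z$. For every other $k$ we have $p_k(I_z)\subset(0,1)$ and $\Gamma^*_k(y)=\Gamma_k(y)$. Moreover, $\Gamma_k^*([0,1])\subset\Gamma_k([0,1])$, because $\Gamma_k$ vanishes wherever $p_k$ crosses $0$ or $1$. So (c1) holds at levels greater than $m$. At level $m$, (c2) holds because
$$|v_k(s)-\Gamma_k(y)|\le s|\Gamma_k(y)|\le8s\le e_m .$$
Condition (b) follows from (3) and $K\le R_m$. Lemma 4 proves the claim.

Consequently $|P(v(s))-\varphi(z)|\le E+LK^{-2}$ on $[0,e_m/8]$. By Lemma 5(i),
$$|P(C)-\varphi(z)|\le(32/e_m)^J\,(E+LK^{-2}).$$
The vector $C$ does not depend on $z$, and $\delta_K\le e_m/32$ by (S2). Taking for $z$ a maximum point and a minimum point of $\varphi$, we get
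$$E+LK^{-2}\ge\tfrac12\Omega\,\delta_K^J .$$
For large $K$, independently of $J$, (9) gives $E\ge LK^{-2}$, and $\delta_K\le\min\{1,\Omega/4\}$. Hence
$$E\ge\tfrac14\Omega\,\delta_K^J\ge\delta_K^{2J}\ge\varepsilon_K^J .$$
The last assertion follows from (9) and Theorem 1. □

We can now identify exactly which orders guarantee the rate $1/K$ for compactly supported activation functions.

**Theorem 3.** *Let $J_K$ be a sequence of positive integers. Then $E_{K,J_K}(f,g)=O(1/K)$ for every Lipschitz $f$ on $[0,1]^N$ and every nonzero compactly supported $g\in C(\mathbb R)$, if and only if*
$$\liminf_{K\to\infty}\frac{J_K}{\log K}>0 .$$

*Proof. Sufficiency.* This is Theorem 1(iii).

*Necessity.* Suppose that $t_K=J_K/\log K\to0$ along a subsequence. Put $\varepsilon_K=\exp(-t_K^{-1/2})$ on that subsequence, and $\varepsilon_K=1/K$ elsewhere. For nonconstant Lipschitz $f$, Theorem 2 gives $E_{K,J_K}(f,g^*)\ge K^{-\sqrt{t_K}}$ for large $K$ in the subsequence. So the error is not $O(K^{-\alpha})$ for any $\alpha>0$. □

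For unbounded activation functions, no prescribed order is enough. A steep neuron can distinguish two nearby inputs. At a distant input, however, it can be steered over a huge range while the network must stay bounded. This forces the network to be almost independent of that neuron.

**Theorem 4.** *For every positive sequence $\varepsilon_K\to0$ and every sequence $J_K$ of positive integers, there is a nonconstant $g\in C(\mathbb R)$ such that every nonconstant Lipschitz function $f$ on $[0,1]^N$ satisfies*
$$E_{K,J_K}(f,g)\ge\varepsilon_K\quad\text{for all sufficiently large }K.$$

*Proof.* It suffices to treat $J_K=K$. The general case follows by applying this one to the null sequence $\varepsilon'_n=\sup\{\varepsilon_K:\max(K,J_K)\ge n\}$.

Take $g=g_\infty$, and let $F$ be as in (7) with $\deg P\le K$. We may assume $E\le1$, so that $|F|\le B:=\|\varphi\|+1$. Choose $m\ge2$ with $K_{m-1}<K\le K_m$, and put $\Lambda=2^{m+6}$. By (S2),
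$$K^{-2}\le\delta_K\le\sigma_{m-1}/(8\Lambda).\tag{10}$$

Subdividing the segment between a minimum point and a maximum point of $\varphi$, we find $z,z'$ with
$$|z-z'|\le\delta_K,\qquad|\varphi(z)-\varphi(z')|\ge\Omega\delta_K/2 .$$
Choose $z''\in\{0,1\}$ with $|z''-z|\ge1/2$, and pick $y\in I_z$, $y'\in I_{z'}$, $y''\in I_{z''}$. The set $I_z\cup I_{z'}$ has diameter at most $3\delta_K$, and $y''$ is at distance at least $1/4$ from both $y$ and $y'$. Define
$$\chi_k=\min\{1,\max\{0,|a_k|/\Lambda-1\}\},\qquad b_k=\chi_k\big(\Gamma_k(y')-\Gamma_k(y)\big),\qquad V_k=\Gamma_k(y')-b_k .$$

At level $m$ we have $|\Gamma_k|\le8A_m$, and at higher levels $\chi_k=0$. So $|b_k|\le16A_m$. Also $|\chi_k-\chi_l|\le2\|p_k-p_l\|/\Lambda$, and this difference vanishes unless one of the two indices has level $m$. For $j\ge m$ and $|a_k|,|a_l|\ge\sigma_j$, (3) therefore gives
$$|b_k-b_l|\le(2D_j+32A_m/\Lambda)\|p_k-p_l\|\le3D_j\|p_k-p_l\|.\tag{11}$$

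We apply Lemma 4 three times. In each case, (b) follows from (3), (11), $K\le R_m$ and $(4+3\Theta_m)D_j\le R_j$.

*First, the neurons take the values $\Gamma_k(y')$ at some point of $I_{z'}$.* Condition (c2) holds at level $m$, and (c1) holds at higher levels.

*Second, they take the values $V_k$ at some point of $I_z$.* By the intermediate value theorem, $V_k=\Gamma_k(x')$ for some $x'$ between $y$ and $y'$. If $|a_k|\le2\Lambda$, then (c1) holds; at level $m$ this uses $2\Lambda\cdot3\delta_K\le\sigma_{m-1}$, which follows from (10). If $|a_k|>2\Lambda$, then $V_k=\Gamma_k(y)$ and (c2) holds.

*Third, for $0\le s\le\eta_m$ and $|t|\le\Theta_m$, they take the values*
$$v_k(s,t)=(1-s)\Gamma_k(y'')+sV_k+tb_k$$
*at some point of $I_{z''}$.* At levels greater than $m$, we have $b_k=0$ and $v_k(s,t)\in\Gamma_k([0,1])$, which is (c1). At level $m$,
$$s|V_k-\Gamma_k(y'')|\le16A_m\eta_m=e_m,$$
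so (c2) holds if $b_k=0$. If $b_k\ne0$, then $|a_k|>\Lambda$, and $|p_k|\le2^{m-1}$ at $y$ or at $y'$. Hence
$$|p_k(y'')|\ge\Lambda/4-2^{m-1}>2^{m+3}.$$
Then $\Gamma_k(y'')=0$ and $|v_k(s,t)|\le e_m+16A_m\Theta_m$, so (c3) holds.

By the third statement, the polynomial $Q(s,t)=P(v(s,t))$ is bounded by $B$ on $[0,\eta_m]\times[-\Theta_m,\Theta_m]$. Applying Lemma 5(i) in $s$ and then Lemma 5(ii) in $t$, we obtain
$$|Q(1,1)-Q(1,0)|\le\frac{K^2(4/\eta_m)^KB}{\Theta_m}\le\frac BK .$$
By the first two statements, $Q(1,1)$ is a value of $F$ on $I_{z'}$, and $Q(1,0)$ is a value of $F$ on $I_z$. Therefore
$$\Omega\delta_K/2\le2E+2LK^{-2}+B/K .$$
Since $\delta_K\ge K^{-1/2}$ and $\delta_K\to0$, we conclude that $E\ge\Omega\delta_K/8\ge\delta_K^2\ge\varepsilon_K$ for large $K$. □

*Remark 3.* The proof of (9) does not use the fact that $P$ is a polynomial. The bound $c/K$ holds for any way of processing the outputs of the $g^*$-neurons.

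*Remark 4.* On a segment parallel to an axis, an **SOPNN** with $K$ neurons per input has the form (7) with $\deg P\le1$. With activation function $g^*$, its error for a nonconstant Lipschitz target is thus eventually at least $\varepsilon_K$, however many products it has. An **SPSNN** of the same width and logarithmic order achieves $O(1/K)$. The two architectures of [9] can therefore differ by an arbitrarily large amount even when both are dense. The same lower bound applies to an **FNN** with $K$ neurons, so the neuron count stated in [3, Theorem 3.2] for all continuous non-polynomial activation functions needs an additional hypothesis.

## 5 Conclusion

For Lipschitz targets on the cube, the density theorem of [9] for **SPSNN** can be strengthened to the rate $O(1/K)$ in the number of distinct neurons per input, with no further assumption on the activation function. No better rate holds in general. For compactly supported activation functions, logarithmic order is necessary and sufficient to guarantee this rate. For arbitrary nonconstant continuous activation functions, no rate in terms of both width and order exists. For bounded activation functions, our bounds place the required order between $\log K$ and $\log^2K$; we have not determined its exact growth.
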